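\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\bm\beta}
\newcommand{\bh}{\bm h}
\newcommand{\bx}{\bm x}
\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Best-Subset Selection in Generalized Linear Models:\\ A Sharp Computational Barrier on Orthogonal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\sloppy

\begin{abstract}
An orthogonal design reduces best-subset selection in the linear model to sorting. We show that no such simplification exists for generalized linear models, even on one explicit matrix, the Walsh--Hadamard design of the $2^d$ factorial. Consider logistic or Poisson regression with response variances ranging over a factor $\Lambda$. On a class of well-specified sparse models, the best subset recovers the true support and has squared error about $1/n$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers the support, and the best squared error attainable in polynomial time is about $\Lambda/n$. Both rates hold up to arbitrarily small powers of $\Lambda$, and $\Lambda$ may be $n^\kappa$ for any rational $\kappa\in(0,1)$. The same factor $\Lambda$ is lost in prediction by every polynomial-time estimator that uses at most a constant multiple of the prescribed number of variables. We also prove that the Gaussian is the only exponential family for which exact best-subset selection on this design is tractable. Finally, an orthogonal example disproves the consistency theorem stated for the splicing algorithm in generalized linear models.
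\end{abstract}

\section{Introduction}

A generalized linear model \citep[GLM,][]{mn89} relates independent responses $y_1,\dots,y_n$ to predictors $\bx_1,\dots,\bx_n\in\mathbb R^p$ through the density $\exp\{y_i\bx_i^\top\bb-b(\bx_i^\top\bb)+c(y_i)\}$. The choices $b(\theta)=\theta^2/2$, $\log(1+e^\theta)$ and $e^\theta$ give linear, logistic and Poisson regression. The variance of $y_i$ is $b''(\bx_i^\top\bb)$. Outside the linear model, therefore, the unknown coefficients decide how informative each observation is.

When few predictors matter, the natural estimator is the best subset,
\begin{equation}\label{eq:bss}
\hat\bb\in\arg\min_{\|\bb\|_0\le s}l_n(\bb),\qquad
l_n(\bb)=\sum_{i=1}^n\{b(\bx_i^\top\bb)-y_i\bx_i^\top\bb\}.
\end{equation}
A central question is which conditions on the design allow its accuracy to be attained in polynomial time. For the linear model, approximate orthogonality is enough. This paper asks whether the same holds for other GLMs.

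Exact methods for \eqref{eq:bss} rely on integer programming and branch-and-bound \citep{bkm16,lls26}. The problem is NP-hard \citep{nat95} and hard to approximate, for least squares \citep{fkt15} and for more general losses \citep{cyw19}. For well-specified linear models, \citet{zwj14} proved a gap between the best subset and all polynomial-time sparse estimators. See \citet{bdt24} for estimators that need not be sparse, and \citet{lmw26} for the role of the condition number. In these lower bounds the difficulty is carried by a design, or a design distribution, built for the purpose.

Convex relaxations are analysed under a restricted eigenvalue condition together with a lower bound on the curvature of the likelihood \citep{vdg08,bach10,nrwy12}. The resulting bounds deteriorate when some responses have small variance. A similar loss is familiar in Ising model selection. There it is information-theoretically necessary on some instances \citep{sw12}, and particular algorithms are known to fail at strong coupling \citep{bm09}. These results do not say whether every efficient method must suffer the loss on instances where the best subset does not.

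Greedy and thresholding methods have guarantees of a similar form \citep{brb13,jtk14,ekdn18,as21}. The splicing algorithm solves the linear problem in polynomial time, with high probability, for nearly orthogonal designs and sufficiently strong signals \citep{zhu20}. Our starting point is its extension to GLMs by \citet{zhu23}. That paper imposes conditions on $b$ and on $\X^\top\X$, and its design conditions are met by every orthogonal matrix with bounded entries, whatever the curvature bounds. Orthogonal designs are thus the first case in which to test whether the linear theory carries over.

\subsection{Our Proposal and Contributions}

We fix the design and let the true coefficient vector carry the difficulty. The main example is the $2^d$ factorial with all its interactions, for which $n=p=2^d$ and $\X^\top\X=n\mathbf I$. Poisson regression on this design is the log-linear model for a contingency table. Algorithms may take time polynomial in the number of cells. Our contributions are as follows.

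\begin{itemize}
\item We determine the statistical cost of polynomial time in logistic and Poisson regression. Let $\Lambda$ bound the ratio of the response variances, up to a constant. For every small $\eps>0$, on the class of Section~\ref{sec:assumptions}, the worst-case value of $n\|\cdot-\bb^*\|_2^2$ is
\[
\begin{array}{ll}
\text{at most }\Lambda^{3\eps}&\text{for the best subset},\\
\text{between }\Lambda^{1-\eps}\text{ and }\Lambda^{1+2\eps}&\text{for the best polynomial-time estimator}.
\end{array}
\]
The best subset recovers the support, and no polynomial-time algorithm does (Theorems~\ref{thm:bss}--\ref{thm:main}). The lower bound places no restriction on the form of the estimator. For $\Lambda=n^\kappa$ it assumes only $\mathsf{NP}\ne\mathsf{RP}$. We know of no earlier statistical--computational gap for sparse regression on an orthogonal design.
\item We show that enlarging the model by any constant factor does not remove the loss of $\Lambda$ in prediction (Theorem~\ref{thm:approx}).
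\item We classify the exponential families. On the full factorial, problem \eqref{eq:bss} takes $O(n\log n)$ operations for the Gaussian family and is NP-hard, under randomized reductions, for every other family (Theorem~\ref{thm:dich}).
\item We give an orthogonal design that meets all the assumptions of \citet{zhu23}, on which their algorithm selects a wrong model with probability tending to one (Proposition~\ref{prop:splice}). This needs no complexity assumption.
\end{itemize}

\subsection{Organization and Notations}

Section~\ref{sec:alg} describes two algorithms. Section~\ref{sec:theory} states the results and outlines the arguments, Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:conclusion} discusses their scope.

The true vector is $\bb^*$, with support $\A^*$ and sparsity $s^*=|\A^*|$. The matrix $\X$ has rows $\bx_i^\top$. Prediction error is measured by the Bhattacharyya distance between the two laws of $(y_1,\dots,y_n)$,
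\[
D(\bb)=\sum_{i=1}^n\Big\{\frac{b(\bx_i^\top\bb)+b(\bx_i^\top\bb^*)}2-b\Big(\frac{\bx_i^\top\bb+\bx_i^\top\bb^*}2\Big)\Big\}.
\]
Since $2D(\bb)\le\E\{l_n(\bb)-l_n(\bb^*)\}$, lower bounds on $D$ also apply to the excess deviance.

For $a,t\in\F_2^d$ let $\chi_a(t)=(-1)^{a\cdot t}$. Every real function on $\F_2^d$ has a Walsh expansion $g=\sum_a\hat g(a)\chi_a$. We call $a$ a \emph{frequency}, and we call the summands with $\hat g(a)\ne0$ the \emph{terms} of $g$. The averages of $g$ over the cube and over a subset $F$ are $\E g$ and $\E_Fg$. Put $\eta_{\bb}=\sum_a\beta_a\chi_a$, so that $\E\eta_{\bb}^2=\|\bb\|_2^2$. The indicator function is $\I(\cdot)$. Positive constants $c,C$ depend only on fixed parameters, and inequalities are asserted for sufficiently large problem sizes.

\section{Algorithm}\label{sec:alg}

\subsection{Splicing Method for GLM}\label{sec:splice}

We recall the procedure of \citet{zhu23}. Let $\hat\bb$ be the maximum likelihood fit on an active set $\A$, and let $d_j$ and $H_j$ be the first and second derivatives of $l_n$ in coordinate $j$ at $\hat\bb$. Active variables are ranked by $H_j\hat\beta_j^2$ and inactive ones by $d_j^2/H_j$. For $k=1,\dots,k_{\max}\le|\A|$, the algorithm tries exchanging the $k$ lowest-ranked active variables for the $k$ highest-ranked inactive ones. It accepts an exchange if the refitted loss falls by more than $\tau_s\ge0$, and stops when no exchange is accepted.

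The adaptive version, ABESS, starts at size one from the variable with the largest absolute gradient at $\bb=\bm0$. It computes one active set of each size $s\le s_{\max}$ using warm starts, and returns the set that minimizes an information criterion.

\subsection{A Convex Estimator with Stabilized Scores}

Our lower bound is matched by a convex program. Put $m_i=1-y_i$ for logistic regression and $m_i=1$ for Poisson regression, and define
\[
Q_n(\bb)=\sum_{i=1}^n\big\{y_ie^{-\bx_i^\top\bb/2}+m_ie^{\bx_i^\top\bb/2}\big\}.
\]

\begin{algorithm}[ht]
\caption{Thresholded exponential-loss estimator}\label{alg:convex}
\begin{algorithmic}[1]
\REQUIRE Data $\{(\bx_i,y_i)\}_{i=1}^n$, a size $s$, and $\Lambda\ge1$.
\STATE Set $\lambda=2\sqrt{n\log(np)}$.
\STATE Find $\tilde\bb$ minimizing $Q_n(\bb)+\lambda\|\bb\|_1$ to additive accuracy $1$, subject to $-\log\Lambda-1\le\bx_i^\top\bb\le1$ for all $i$.
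\ENSURE The vector $\bar\bb$ that keeps the $s$ largest entries of $\tilde\bb$ in absolute value.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For binary responses, $Q_n$ is the exponential loss used in the interaction screening estimator of \citet{vmlc16}, and the analysis is the standard one for the Lasso. We use this loss because its scores have constant variance and its curvature is at least $c\Lambda^{-1/2}$. The same analysis applied to $l_n$ would give $\Lambda^2$ in place of $\Lambda$.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Assumptions}\label{sec:assumptions}

Limits are taken as $d\to\infty$.

\begin{enumerate}[label=(C\arabic*)]
\item\label{c:design} We have $p=2^d$ and $n^{1/\Gamma}\le p\le n^\Gamma$ for a constant $\Gamma\ge1$. The design has entries $x_{ia}=\chi_a(t_i)$, where the \emph{runs} $t_1,\dots,t_n\in\F_2^d$ are computable in time polynomial in $p$ and satisfy $|n^{-1}\sum_i\chi_a(t_i)|\le n^{-1/3}$ for all $a\ne0$.
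\end{enumerate}
The full factorial, in which every point is used once, satisfies \ref{c:design} with exactly orthogonal columns. The small-bias sets of \citet{aghp92} give examples in which $p$ is any fixed power of $n$. Our lower bounds in Theorems~\ref{thm:main} and~\ref{thm:approx} hold for \emph{every} design sequence satisfying \ref{c:design}.

\begin{enumerate}[label=(C\arabic*),start=2]
\item\label{c:family} The model is logistic or Poisson regression, $\eps\in(0,1/10)$ is fixed, and $(\log n)^{2/\eps}\le\Lambda\le n^{1/(1+10\eps)}$.
\item\label{c:class} $s^*\le s\le\Lambda^\eps$, $\|\bb^*\|_2\le1$, and $-\log\Lambda-1\le\bx_i^\top\bb^*\le1$ for all $i$.
\end{enumerate}
Under \ref{c:class} the response variances lie between $c/\Lambda$ and $e$. Support recovery also requires identifiability.

\begin{enumerate}[label=(C\arabic*),start=4]
\item\label{c:ident} $s=s^*$, $\min_{a\in\A^*}|\beta_a^*|^2\ge\Lambda^{1-\eps}/n$, and every $\bb$ with $\|\bb\|_0\le s^*$ satisfies
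\[
D(\bb)\ge\min\{n\Lambda^{-\eps}\|\bb-\bb^*\|_2^2,\ \Lambda^{2\eps}\}.
\]
\end{enumerate}
This is a separation condition in the spirit of \citet{spz12}. It says that, among models of the true size, $\bb^*$ is identified almost as well as if all variances were equal. The lower bounds use one of two standard hypotheses.

\begin{enumerate}[label=(C\arabic*),start=5]
\item\label{c:hard} Either (i) $\Lambda=n^\kappa$ for a rational $\kappa\in(0,1)$, and $\mathsf{NP}\ne\mathsf{RP}$; or (ii) $\Lambda=(\log n)^A$ for a sufficiently large integer $A$, and 3-SAT on $m$ variables has no randomized $2^{o(m)}$-time algorithm.
\end{enumerate}
Every such $\kappa$ is compatible with \ref{c:family} once $\eps$ is small. The constant $A$ depends on $\eps$, and in Theorem~\ref{thm:approx} also on $L$.

\subsection{Statistical Guarantees: Support Recovery}

We first record what the best subset and the convex estimator achieve.

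\begin{theorem}\label{thm:bss}
Under \ref{c:design}--\ref{c:class}, with probability $1-O(1/n)$, problem \eqref{eq:bss} has a solution and every solution satisfies $D(\hat\bb)\le Cs\log n$. If \ref{c:ident} also holds, then on the same event
\[
\supp(\hat\bb)=\A^*,\qquad\|\hat\bb-\bb^*\|_2^2\le\Lambda^{3\eps}/n .
\]
\end{theorem}

\begin{theorem}\label{thm:convex}
Under \ref{c:design}--\ref{c:class}, with probability $1-O(1/n)$, the output of the polynomial-time Algorithm~\ref{alg:convex} satisfies
\[
n\|\bar\bb-\bb^*\|_2^2+D(\bar\bb)\le C\Lambda s\log n\le\Lambda^{1+2\eps}.
\]
The bound $n\|\bar\bb-\bb^*\|_2^2\le C\Lambda s\log n$ remains valid for all $1\le\Lambda\le n^{1/(1+10\eps)}$ and $s^*\le s\le n^{1/4}$.
\end{theorem}

For bounded $\Lambda$ and known $s^*$, polynomial-time recovery is therefore possible when $\min_{a\in\A^*}|\beta_a^*|^2\gg s^*\log n/n$. Theorem~1 of \citet{zhu23} asserts that ABESS recovers $\A^*$ with probability $1-O(p^{-\alpha})$ under their assumptions (A1)--(A8). These require:
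\begin{itemize}[itemsep=0pt]
\item $c_0\le b''\le1/c_0$, $|b'''|\le1/c_0$, and sub-Gaussian errors;
\item bounded design entries and sparse eigenvalues, and an inequality (A4) that holds for every $c_0$ when $\X^\top\X=n\mathbf I$;
\item $\min_{j\in\A^*}|\beta_j^*|^2\gg s\log p\log\log n/n$, $\tau_s\asymp s\log p\log\log n$, and $s_{\max}=O((n/\log p)^{1/4})$.
\end{itemize}
The assertion is false as stated.

\begin{proposition}\label{prop:splice}
There are a fixed exponential family and designs with $\X^\top\X=n\mathbf I$ and $p\to\infty$ such that $s^*=1$, the assumptions above hold, and ABESS returns $\A^*$ with probability tending to zero. The same failure occurs for logistic regression on these designs.
\end{proposition}

The example has a small $c_0$. It does not affect the linear-model theorem of \citet{zhu20}.

\subsection{Computational Properties}

Our main result is that the factor $\Lambda$ in Theorem~\ref{thm:convex} is forced by computation. An \emph{algorithm} below is randomized, receives $(\X,\bm y,s,\Lambda)$, and runs in time polynomial in $n$ and $p$.

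\begin{theorem}[Hardness of Recovery and Estimation]\label{thm:main}
Assume \ref{c:design}, \ref{c:family} and \ref{c:hard}. No algorithm accomplishes either of the following with probability at least $1/2$, for all large $d$ and all $\bb^*$ satisfying \ref{c:class} and \ref{c:ident}:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item return $\A^*$;
\item return a vector $\bb\in\mathbb R^p$ with $\|\bb-\bb^*\|_2^2\le\Lambda^{1-\eps}/n$.
\end{enumerate}
\end{theorem}

Fix any $\gamma>0$, take $\kappa$ close to one, and then take $\eps$ small. The best subset has squared error at most $n^{-1+\gamma}$, while no algorithm guarantees even $n^{-\gamma}$. In the linear model on the full factorial, by contrast, thresholding attains $Cs\log n/n$ for every $s$-sparse vector.

\begin{remark}
The hard models are close to the null model in $\ell_2$. They have $\|\bb^*\|_2\to0$, and the linear predictor is $o(1)$ on all but a vanishing fraction of the runs. The reduction also knows every variance up to a factor $1+o(1)$, so supplying that information to the algorithm would not help.
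\end{remark}

Thresholding methods usually compensate for poor conditioning by selecting more variables. A constant factor is not enough here, although the best subset has $D(\hat\bb)\le Cs\log n$ without any identifiability condition.

\begin{theorem}[Hardness of Sparse Prediction]\label{thm:approx}
Fix $L\ge1$ and assume \ref{c:design}, \ref{c:family} and \ref{c:hard}. No algorithm returns, with probability at least $1/2$, a vector $\bb$ with
\[
\|\bb\|_0\le Ls\qquad\text{and}\qquad D(\bb)\le\Lambda^{1-\eps},
\]
for all large $d$ and all $(\bb^*,s)$ satisfying \ref{c:class}.
\end{theorem}

Exact optimization is hard even when the variances are asymptotically equal. In the next theorem, $b$ is the cumulant function of any nondegenerate natural exponential family with open parameter space, and $b=+\infty$ outside that space. Responses are recorded to precision $1/n$. We assume that they can be simulated to this precision in polynomial time, as they can for all the usual families.

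\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\X$ be the full factorial design. If the family is Gaussian, problem \eqref{eq:bss} is solvable in $O(n\log n)$ operations. For every other family, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds an optimal support with probability at least $1/2$ for every $s$. This holds even for responses drawn from models with $s^*\le n^{1/40}$ whose linear predictors converge uniformly to a constant.
\end{theorem}

The hard sizes in Theorem~\ref{thm:dich} satisfy $s<s^*$.

\subsection{A Sketch of the Proofs}

One block of $\bb^*$ lowers the variance to about $1/\Lambda$ on a chosen set of runs. A second, much weaker block holds the Walsh coefficients of a function $f$. The data reveal $f$ accurately on a set $R$ and say almost nothing about it elsewhere. They can therefore be simulated from the restriction of $f$ to $R$, and a good estimator must find a sparse completion of this partial function (Lemma~\ref{lem:embed}).

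It remains to show that sparse completion is hard when the input is a full truth table. We cannot discard unwanted columns of the Hadamard matrix, so the usual reductions for sparse regression do not apply. For Theorem~\ref{thm:main}, $R$ is a union of four subspaces. Restriction to a subspace reveals a marginal of $\hat f$, which connects the problem to discrete tomography \citep{ij94,ggp99}. One marginal and the sparsity budget leave only a binary choice for each term. The other three marginals make these choices satisfy a circuit.

For Theorem~\ref{thm:approx}, the sets of a set-cover instance become affine subspaces, an idea from truth-table circuit minimization \citep{ahmps08,hos18}. Real coefficients can cancel, and Lemma~\ref{lem:cover} shows that cancellation saves at most a factor of four. For Theorem~\ref{thm:dich}, we arrange ties in the quadratic part of the likelihood and let the cubic part count the edges of a graph.

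\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems~\ref{thm:bss} and~\ref{thm:convex}}

By \ref{c:design}, every function $g$ and vector $\bh$ satisfy
\begin{equation}\label{eq:bias}
\Big|\frac1n\sum_ig(t_i)-\E g\Big|\le n^{-1/3}\|\hat g\|_1,\qquad
\Big|\frac{\|\X\bh\|_2^2}n-\|\bh\|_2^2\Big|\le n^{-1/3}\|\bh\|_1^2 .
\end{equation}
By \ref{c:family}, $n/\Lambda\ge\Lambda^{10\eps}$, $\log n\le\Lambda^{\eps/2}$ and $\Lambda^{2\eps}\le n^{1/5}$.

\begin{lemma}\label{lem:cube}
Let $F$ be a subcube obtained by fixing $\log_2J\ge0$ coordinates, and suppose that $b''(\bx_i^\top\bb^*)\ge v$ whenever $t_i\in F$. If $\Delta=\eta_{\bb-\bb^*}$ has at most $M$ terms and $2MJ\le n^{1/3}$, then
\[
D(\bb)\ge\frac{cvn}J\min\{\E_F\Delta^2,\ 1/M\}.
\]
\end{lemma}

\begin{proof}
Both families satisfy $|b'''|\le b''$. Hence the $i$th summand of $D$ is at least $b''(\bx_i^\top\bb^*)\Delta(t_i)^2/(8e)$ when $|\Delta(t_i)|\le1$. The summand increases as $\Delta(t_i)$ moves away from zero, so it is at least $cv\min\{\Delta(t_i)^2,1\}$ for all $t_i\in F$.

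Let $\Delta_F$ be the polynomial in the free coordinates obtained by restricting $\Delta$ to $F$. It has at most $M$ terms, so $\max|\Delta_F|^2\le\|\hat\Delta_F\|_1^2\le M\E_F\Delta^2$. The Walsh coefficients of the indicator of $F$ have $\ell_1$ norm one. Applying \eqref{eq:bias} to the product of this indicator with $\Delta_F^2$ gives
\[
\frac1n\sum_{i:\,t_i\in F}\Delta(t_i)^2\ge\Big(\frac1J-Mn^{-1/3}\Big)\E_F\Delta^2\ge\frac{\E_F\Delta^2}{2J}.
\]
Finally, $\min\{\Delta^2,1\}\ge\Delta^2/\max\{1,M\E_F\Delta^2\}$ on $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bss}]
We use the classical likelihood-ratio argument \citep{bc91}. For fixed $\bb$,
\[
\E\exp[\{l_n(\bb^*)-l_n(\bb)\}/2]=e^{-D(\bb)}.
\]
Let $\mathcal K=\{\bb:\|\bb-\bb^*\|_0\le2s,\ \|\X(\bb-\bb^*)\|_\infty\le1\}$. It has a $1/n$-net for $\|\X\cdot\|_\infty$ with at most $(3np)^{2s}$ points. By Chebyshev's inequality, $\sum_iy_i\le4n$ with probability $1-O(1/n)$. On that event, moving to the nearest net point changes $l_n$ and $D$ by $O(1)$. Markov's inequality and a union bound give, with probability $1-O(1/n)$,
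\begin{equation}\label{eq:oracle}
2D(\bb)\le l_n(\bb)-l_n(\bb^*)+Cs\log n\qquad\text{for all }\bb\in\mathcal K.
\end{equation}

Suppose that an $s$-sparse $\bb\notin\mathcal K$ has $l_n(\bb)\le l_n(\bb^*)$. By convexity, some $\bb'\in\mathcal K$ on the segment from $\bb^*$ to $\bb$ has $l_n(\bb')\le l_n(\bb^*)$ and $\|\X(\bb'-\bb^*)\|_\infty=1$. Then $\|\bb'-\bb^*\|_2^2\ge1/(2s)$. Lemma~\ref{lem:cube} with $J=1$ gives $D(\bb')\ge cn/(\Lambda s)\ge c\Lambda^{9\eps}$, which contradicts \eqref{eq:oracle}.

The $s$-sparse sublevel set thus lies in $\mathcal K$, which is compact by \eqref{eq:bias}. So $\hat\bb$ exists and $D(\hat\bb)\le Cs\log n<\Lambda^{2\eps}$. Under \ref{c:ident} this gives $\|\hat\bb-\bb^*\|_2^2\le\Lambda^{3\eps}/n<\min_{a\in\A^*}|\beta_a^*|^2$. Hence $\A^*\subseteq\supp(\hat\bb)$, and equality follows from $s=s^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
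Put $\theta_i=\bx_i^\top\bb^*$. Then $\nabla Q_n(\bb^*)=-\sum_ik_i(y_i-\E y_i)\bx_i$, where $k_i=\cosh(\theta_i/2)$ in the logistic case and $k_i=e^{-\theta_i/2}/2$ in the Poisson case. In both cases $k_i^2\operatorname{Var}(y_i)=1/4$, $k_i\le C\sqrt\Lambda$, and $\log\E e^{r(y_i-\E y_i)}\le r^2\operatorname{Var}(y_i)$ for $|r|\le1$. Since $\sqrt\Lambda\lambda/n\to0$, Chernoff's bound with parameter $\lambda/n$ gives $\|\nabla Q_n(\bb^*)\|_\infty\le\lambda/2$ with probability at least $1-2/n$.

On the feasible set, each summand of $Q_n$ has second derivative at least $c\Lambda^{-1/2}$ in its linear predictor. So $\bh=\tilde\bb-\bb^*$ satisfies
\[
c\Lambda^{-1/2}\|\X\bh\|_2^2\le\tfrac32\lambda\|\bh_{\A^*}\|_1-\tfrac12\lambda\|\bh_{(\A^*)^c}\|_1+1 .
\]
If $\lambda\|\bh_{\A^*}\|_1\le1$, then $\|\bh\|_1\le6/\lambda$. Otherwise $\|\bh\|_1\le6\sqrt s\|\bh\|_2$, and \eqref{eq:bias} gives $\|\X\bh\|_2^2\ge n\|\bh\|_2^2/2$ for $s\le n^{1/4}$. In either case $\|\bh\|_2^2\le C\Lambda s\log n/n$.

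Since $\bar\bb$ is a nearest $s$-sparse vector to $\tilde\bb$, we have $\|\bar\bb-\bb^*\|_2\le2\|\bh\|_2$. Under \ref{c:family} and \ref{c:class} this implies $\|\X(\bar\bb-\bb^*)\|_\infty\le1$. As $b''\le e^2$ on $(-\infty,2]$, we obtain $D(\bar\bb)\le C\|\X(\bar\bb-\bb^*)\|_2^2\le C\Lambda s\log n$.
\end{proof}

\subsection{Embedding a Partial Function in the Model}

A \emph{completion instance} consists of a binary cube $G$ with $N$ points, a subset $R\subseteq G$, and a table $f_0:R\to[-N,N]$. A \emph{completion} is a function $f:G\to[-N,N]$ that agrees with $f_0$ on $R$. Given such an instance, choose $d$ so that
\begin{equation}\label{eq:size}
2^d\ge N^3,\qquad\Lambda^\eps\ge N^{20},\qquad\log\Lambda=O(\log N).
\end{equation}
Since $\log n\asymp d$, we may take $d=\lceil C\log N\rceil$ in case (i) of \ref{c:hard}, and $d=\lceil CN^{20/(\eps A)}\rceil$ in case (ii). Time polynomial in $n$ and $p$ is then $N^{O(1)}$ in case (i) and $\exp\{O(N^{20/(\eps A)})\}$ in case (ii).

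In both reductions below, $N$ is polynomial in the size of an initial 3-SAT formula, with degree independent of $A$. It therefore suffices to solve the encoded problem, with one-sided error and constant success probability, in time polynomial in $n$ and $p$. This contradicts either case of \ref{c:hard}.

Write a point of $\F_2^d$ as $(u,w,z,t')$ with $u,w,z\in G$, and a frequency as $(a,\omega,\zeta,a')$. Put
\[
\delta^2=\frac\Lambda{nN^7},\qquad
\varphi(w)=\frac1{N-1}\sum_{\omega\ne0}\chi_\omega(w)=
\begin{cases}1,&w=0,\\-1/(N-1),&w\ne0.\end{cases}
\]
For a completion $f$, define $\bb^*$ by
\begin{equation}\label{eq:embed}
\eta_{\bb^*}(u,w,z,t')=-(\log\Lambda)\,\I(u\notin R)\,\varphi(w)+\delta N(N-1)\,f(u)\,\I(w=0)\,\varphi(z).
\end{equation}
We call the terms of the first summand \emph{mask terms}. Their frequencies have the form $(a,\omega,0,0)$ with $\omega\ne0$, and they depend only on $R$. Their coefficients have absolute value at least $N^{-2}$, because the Walsh coefficients of an indicator on $G$ are multiples of $1/N$. The second summand has coefficient $\delta\hat f(a)$ at $(a,\omega,\zeta,0)$ for every $\omega$ and every $\zeta\ne0$.

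For any $\bb$, define its $N(N-1)$ \emph{slices} by
\[
g_{\omega,\zeta}(u)=\delta^{-1}\sum_{a\in G}\beta_{(a,\omega,\zeta,0)}\chi_a(u),\qquad\omega\in G,\ \zeta\in G\setminus\{0\}.
\]
Every slice of $\bb^*$ equals $f$.

\begin{lemma}\label{lem:embed}
Let $f$ be a completion with at most $T\le N$ terms.
\begin{enumerate}[label=(\alph*)]
\item We have $s^*\le N(N-1)(T+1)\le\Lambda^\eps$ and $\|\bb^*\|_2=o(1)$. Uniformly, $\eta_{\bb^*}=-\log\Lambda+o(1)$ on $\{u\notin R,\ w=0\}$ and $\eta_{\bb^*}=o(1)$ elsewhere.
\item From $(R,f_0)$ alone, one can generate in polynomial time a vector whose law is within $o(1)$, in total variation, of the law of $\bm y$ under $\bb^*$.
\item If $\|\bb\|_0=O(\Lambda^\eps)$ and $D(\bb)\le\Lambda^{1-\eps}$, then every slice $g$ of $\bb$ satisfies
\[
\max_R|g-f_0|\le\frac C\delta\sqrt{\frac{ND(\bb)}n}\le N^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are at most $N(N-1)$ mask terms, and $N(N-1)(T+1)\le N^3$. The second summand of \eqref{eq:embed} is bounded by $\delta N^3=\{\Lambda/(nN)\}^{1/2}=o(1)$. The remaining claims follow from $\E\varphi^2=1/(N-1)$ and $\log\Lambda=O(\log N)$.

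(b) Replace $f$ in \eqref{eq:embed} by $f_0$ extended by zero, and sample from the resulting model. The linear predictor changes only where $u\notin R$ and $w=0$. There it changes by at most $\delta N^3$, and $b''\le e/\Lambda$ between the two values. The Kullback--Leibler divergence is at most $n(e/\Lambda)(\delta N^3)^2/2=e/(2N)$, and Pinsker's inequality applies. Sampling each response to total variation accuracy $n^{-2}$ adds a further $o(1)$.

(c) For $u\in R$, apply Lemma~\ref{lem:cube} to the subcube $F$ with this value of $u$. Here $J=N$, $v\ge c$ and $M=O(\Lambda^\eps)$. Since $ND(\bb)/n\le\Lambda^{-10\eps}=o(1/M)$, we get $\E_F\Delta^2\le CND(\bb)/n$. Now $\delta\{g(u)-f(u)\}$ is a Walsh coefficient of $\Delta_F$, which proves the first inequality. The square of that bound is at most $CN^8\Lambda^{-\eps}\le CN^{-12}$, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

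\citet{vv86} give a randomized polynomial-time map from formulas to circuits with two properties. It preserves unsatisfiability, and it sends a satisfiable formula on $m$ variables to a uniquely satisfiable circuit with probability $\Omega(1/m)$. So it suffices to find the satisfying assignment of a uniquely satisfiable circuit.

\begin{lemma}\label{lem:unique}
From a uniquely satisfiable circuit one can compute, in polynomial time, an integer $q$ and a completion instance with the following properties.
\begin{enumerate}[label=(\alph*)]
\item There is a completion $f$ with $q$ terms, each with coefficient one. The satisfying assignment can be read from their frequencies.
\item Every $g$ with $\max_R|g-f_0|\le1/N$ has at least $q$ terms. If it has exactly $q$, then it has the same frequencies as $f$, and $\|\hat g-\hat f\|_\infty\le\max_R|g-f_0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
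\emph{Step 1: three partitions.} Write the circuit with NAND gates. For binary variables, $o=\mathrm{NAND}(i_1,i_2)$ holds exactly when $i_1+i_2+o+o+r=3$ for some binary $r$, and this $r$ is unique. Add an equation setting the output to one.

If a variable occurs $m$ times in these equations, replace its occurrences by copies $\sigma_1,\dots,\sigma_m$, and introduce $\bar\sigma_1,\dots,\bar\sigma_m$. Impose three families of equations:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sigma_i+\bar\sigma_i=1$;
\item $\bar\sigma_i+\sigma_{i+1}=1$, with indices taken cyclically;
\item each original equation on the copies, and its complement on the barred copies.
\end{enumerate}
Let $q$ be the total number of new variables. Each family partitions them into blocks and prescribes the sum on every block. The system has exactly one solution $\sigma\in\{0,1\}^q$.

\emph{Step 2: the instance.} Put $\ell=\lceil\log_2q\rceil$. Label the variables, and the blocks of each partition, by distinct elements of $\F_2^\ell$. Let $\pi_k(j)$ be the block of variable $j$ in partition $k$, and set $a_j=(\pi_1(j),\pi_2(j),\pi_3(j),j)$. On $G=(\F_2^\ell)^4\times\F_2$, with coordinates $(u_1,\dots,u_5)$, define
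\[
f=\sum_{j=1}^q\chi_{(a_j,\sigma_j)}.
\]
Let $V_0=\{u_5=0\}$. For $k=1,2,3$, let $V_k$ be the subspace on which only $u_k$ and $u_5$ may be nonzero. Take $R=V_0\cup V_1\cup V_2\cup V_3$.

Restricting a function to one of these subspaces adds together the coefficients whose frequencies agree on the free coordinates. So $f|_{V_0}$ has coefficient one at each $a_j$ and zero elsewhere. The coefficient of $f|_{V_k}$ at (block, bit) is the number of variables in that block equal to that bit. These numbers are prescribed by the equations. Hence $f_0=f|_R$ is computable without knowing $\sigma$, which proves (a).

\emph{Step 3: other completions.} Let $\tau=\max_R|g-f_0|\le1/N$. Each coefficient of $g|_{V_k}$, $0\le k\le3$, is within $\tau$ of the corresponding coefficient of $f|_{V_k}$. From $V_0$, the function $g$ has a term at $(a_j,0)$ or $(a_j,1)$ for every $j$. So it has at least $q$ terms.

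If it has exactly $q$, then $g=\sum_jc_j\chi_{(a_j,\sigma_j')}$ with $\sigma'\in\{0,1\}^q$ and $|c_j-1|\le\tau$. From $V_1,V_2,V_3$, every block sum of $\sigma'$ is within $(q+1)\tau<1$ of its prescribed integer value. Thus $\sigma'$ solves the system, and $\sigma'=\sigma$.
\end{proof}

Embed this $f$ by \eqref{eq:embed}. Then $s^*$ equals $N(N-1)q$ plus the number of mask terms, so it can be computed. Condition \ref{c:class} holds with $s=s^*$ by Lemma~\ref{lem:embed}(a). The smallest nonzero coefficient has absolute value $\delta$, and \eqref{eq:size} gives
\begin{equation}\label{eq:delta}
\delta^2>4\Lambda^{1-\eps}/n .
\end{equation}

To verify the rest of \ref{c:ident}, let $\|\bb\|_0\le s^*$ and $D=D(\bb)<\Lambda^{2\eps}$, and put $\Delta=\eta_{\bb-\bb^*}$. Lemma~\ref{lem:cube} with $J=1$ and $v=c/\Lambda$ gives $\|\bb-\bb^*\|_2^2\le C\Lambda^{-8\eps}<N^{-4}$. Hence $\bb$ contains every mask term. By Lemmas~\ref{lem:embed}(c) and~\ref{lem:unique}(b), each slice of $\bb$ has at least $q$ terms. This exhausts the budget $s^*$. Each slice therefore has exactly $q$ terms, and $\supp(\bb)=\A^*$. By the same lemmas, the squared coefficient errors in the slices sum to at most $N^3\cdot CND/n$.

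The errors in the mask terms are the Walsh coefficients of $m(u,w)$, the average of $\Delta$ over $(z,t')$. For $w\ne0$, Lemma~\ref{lem:cube} with $J=N^2$ and $v\ge c$ gives $m(u,w)^2\le CN^2D/n$. No frequency in $\A^*$ has $\omega=\zeta=0$, so $\sum_wm(u,w)=0$. It follows that $m(u,w)^2\le CN^4D/n$ also at $w=0$. By Parseval's identity,
\[
\|\bb-\bb^*\|_2^2\le CN^4D/n\le\Lambda^\eps D/n .
\]
This proves \ref{c:ident}.

Now suppose that an algorithm accomplishes (a) or (b) of Theorem~\ref{thm:main}. Run it on the data of Lemma~\ref{lem:embed}(b). It succeeds with probability at least $1/2-o(1)$. In case (a), its output lists the frequencies of $f$. In case (b), by \eqref{eq:delta}, rounding the coefficients of any slice to the nearest integer gives $\hat f$. Either way we obtain the satisfying assignment, which can be checked. This contradicts \ref{c:hard}.\qed

\subsection{Proof of Theorem~\ref{thm:approx}}

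We use the following form of the hardness of set cover \citep{ly94,feige98}. \emph{For every $K$ there are constants $r,\nu$ for which the following two cases are NP-hard to distinguish, given $k$ and sets of size at most $r$ with each element in at most $\nu$ of them: some $k$ sets partition the ground set, or every cover uses more than $Kk$ sets.}

We recall the reduction, to make the bounds $r,\nu$ explicit. For each $\gamma>0$, it is NP-hard to distinguish satisfiable projection games from games of value at most $\gamma$, on biregular graphs with bounded degrees and alphabets \citep{raz98,feige98}. Replacing vertices by boundedly many copies makes the graph regular without changing the value. Let $k$ be the number of vertices.

The elements are pairs $(e,\psi)$, where $e$ is an edge and $\psi$ is a binary function on the right alphabet. There is one set for each vertex and label $\alpha$. For a left vertex it contains the incident pairs with $\psi(\pi_e(\alpha))=1$, where $\pi_e$ is the projection on $e$. For a right vertex it contains those with $\psi(\alpha)=0$. A satisfying labelling gives a partition into $k$ sets. A cover by at most $Kk$ sets gives label lists that contain a consistent pair on every edge. On at least half the edges the two lists have total length at most $4K$. Choosing labels at random from the lists shows that the value is at least $1/(8K^2)$, so any smaller $\gamma$ suffices.

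\begin{lemma}\label{lem:cover}
Fix $L,r,\nu$. From such a set system $S_1,\dots,S_q$ and an integer $k\le q$, one can compute in polynomial time a completion instance and $T\le N$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $k$ sets partition the ground set, then some completion has at most $T$ terms.
\item If some $g$ with at most $2LT$ terms satisfies $\max_R|g-f_0|\le N^{-2}$, then there is a cover by at most $8Lk$ sets.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the instance.} Pad each $S_j$ to size $r$ with new private points, which need not be covered. Assign to each point $e$ a vector $v_e\in\F_2^\ell$, with $\ell=O(\log q)$, so that any $2r$ of these vectors are linearly independent. The columns of a BCH parity-check matrix have this property.

Let $Y_j$ be the affine hull of $\{v_e:e\in S_j\}$. It consists of the $2^{r-1}$ sums over subsets of odd size. A vector is the sum over at most one subset of size at most $r$. Therefore $v_e\in Y_j$ exactly when $e\in S_j$, and every vector lies in at most $\nu$ of the $Y_j$.

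Let $Q$ be the least power of two that is at least $4(2Lk4^\ell+q)$. Choose distinct $\alpha_1,\dots,\alpha_q\in\F_Q$, and let $W_j\subset\F_Q^{\nu+1}$ be the line spanned by $(1,\alpha_j,\dots,\alpha_j^\nu)$. Any $\nu+1$ of these lines are independent. Regard $\F_Q^{\nu+1}$ as a binary cube, and put
\[
G=\F_2^\ell\times\F_Q^{\nu+1},\qquad U=\bigcup_jY_j\times W_j,\qquad P=2^{\ell-r+1},\qquad T=kPQ^\nu .
\]
Then $N=2^\ell Q^{\nu+1}$ is polynomial in $q$, and $T\le N$. Prescribe $f_0=0$ outside $U$, and $f_0(v_e,0)=1$ for every original element $e$. These points form $R$.

The indicator of $Y_j\times W_j$ has $PQ^\nu$ terms. Summing these indicators over the sets of a partition proves (a).

\emph{Step 2: a partial transform.} Let $g$ be as in (b). For $v\in\F_2^\ell$ and a frequency $\xi$ of the second factor, put
\[
H_v(\xi)=\sum_{v'}g(v,v')\chi_\xi(v'),\qquad
F_v(\xi)=\sum_{v':\,(v,v')\in U}g(v,v')\chi_\xi(v').
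\]
Then $|H_v-F_v|\le\vartheta:=2^{-\ell}/N$. The number of terms of $g$ is the sum over $\xi$ of the number of terms of $v\mapsto H_v(\xi)$. In particular, this function of $v$ vanishes identically for all but $2LT$ values of $\xi$. So for uniformly random $\xi$,
\begin{equation}\label{eq:rare}
\PP(|F_v(\xi)|>\vartheta)\le\rho:=2LkP/Q\qquad\text{for every }v.
\end{equation}
The choice of $Q$ gives $2^\ell\rho+q/Q\le1/4$.

Let $\xi_j$ be the restriction of $\chi_\xi$ to $W_j$. Each $\xi_j$ is uniform on $Q$ values, and any $\nu+1$ of them are independent. Group the points $v'$ by the line that contains them, assigning the origin to any one line. This gives
\[
F_v(\xi)=\sum_{j:\,v\in Y_j}F_{v,j}(\xi_j).
\]

\emph{Step 3: extracting a cover.} Let $v=v_e$ for an original element $e$. The mean of $F_v$ is $g(v,0)\ge1-N^{-2}$. If every $F_{v,j}$ had a range of length at most $1/(2\nu)$, then $F_v$ would exceed $\vartheta$ everywhere, contrary to \eqref{eq:rare}. Choose $j=j(e)$ whose range is longer. Then $e\in S_j$, so $\mathcal J=\{j(e)\}$ indexes a cover.

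By averaging \eqref{eq:rare}, some value $\xi^0$ has $\PP(|F_v|>\vartheta\mid\xi_j=\xi^0)\le\rho$. Choose $\xi^1$ with $|F_{v,j}(\xi^1)-F_{v,j}(\xi^0)|\ge1/(4\nu)$. The other summands of $F_v$ are jointly independent of $\xi_j$, so
\begin{equation}\label{eq:large}
\PP\big(|F_v|\ge1/(4\nu)-\vartheta\ \big|\ \xi_j=\xi^1\big)\ge1-\rho .
\end{equation}
For each $j\in\mathcal J$, fix one such element $e_j$ and value $\xi_j^1$.

\emph{Step 4: counting terms.} For $j\in\mathcal J$, let $\Omega_j$ be the set of $\xi$ such that
\begin{itemize}[itemsep=0pt]
\item $\xi_j=\xi_j^1$, and $\xi_{j'}\ne\xi_{j'}^1$ for all other $j'\in\mathcal J$;
\item $|F_{v_{e_j}}(\xi)|\ge1/(4\nu)-\vartheta$;
\item $|F_v(\xi)|\le\vartheta$ for all $v\notin Y_j$.
\end{itemize}
These sets are disjoint. For $v\notin Y_j$, the variable $F_v$ is independent of $\xi_j$. By \eqref{eq:rare} and \eqref{eq:large}, given $\xi_j=\xi_j^1$, the remaining conditions fail with probability at most $2^\ell\rho+q/Q$. Hence $|\Omega_j|\ge Q^\nu/2$.

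Fix $\xi\in\Omega_j$ and let $H^*=\max_v|H_v(\xi)|$. Then $H^*\ge1/(8\nu)$, and
\[
\sum_v|H_v(\xi)|\le2^{r-1}H^*+2^{\ell+1}\vartheta\le2^rH^* .
\]
Every Walsh coefficient of $v\mapsto H_v(\xi)$ thus has absolute value at most $2^{r-\ell}H^*$. To reach the value $H^*$, this function needs at least $2^{\ell-r}=P/2$ terms. (This is the usual proof of the uncertainty principle of \citet{ds89}.) Summing over $\xi$ gives
\[
|\mathcal J|PQ^\nu/4\le2LT=2LkPQ^\nu,
\]
so $|\mathcal J|\le8Lk$.
\end{proof}

To prove the theorem, take $K=8L$, construct the instance of Lemma~\ref{lem:cover}, and put $s=N(N-1)(T+1)$. Run the supposed algorithm, for its allotted time, on the data of Lemma~\ref{lem:embed}(b). Accept if some slice of its output has at most $2LT$ terms and is within $N^{-2}$ of $f_0$ on $R$.

If every cover uses more than $8Lk$ sets, then we never accept, by Lemma~\ref{lem:cover}(b). If $k$ sets form a partition, then the data are within $o(1)$ of a model satisfying \ref{c:class}. With probability at least $1/2-o(1)$, the output has $\|\bb\|_0\le Ls$ and $D(\bb)\le\Lambda^{1-\eps}$. Some slice then has at most $L(T+1)\le2LT$ terms, and Lemma~\ref{lem:embed}(c) shows that we accept. This contradicts \ref{c:hard}.\qed

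\subsection{Proof of Theorem~\ref{thm:dich}}

In the Gaussian case $b$ is quadratic and $l_n$ separates over the coordinates. A fast Walsh transform and a sort solve \eqref{eq:bss}.

Otherwise $b'''$ is continuous and not identically zero. Fix a rational $\theta_0\ne0$ in the parameter space with $b_3=b'''(\theta_0)\ne0$, and put $b_2=b''(\theta_0)>0$. We reduce from the problem of deciding whether a graph with $q$ vertices and edge set $\mathcal E$ has an independent set of size $k$.

Choose distinct $\alpha_1,\dots,\alpha_q\in\F_{2^\ell}$ with $\ell=\lceil\log_2q\rceil$, and put $a_j=(1,\alpha_j,\alpha_j^3)\in\F_2^{2\ell+1}$. The sums $a_i+a_j$ with $i<j$ are distinct, because $\alpha_i+\alpha_j$ and $\alpha_i^3+\alpha_j^3$ determine $\alpha_i\alpha_j$. They are nonzero, and their first coordinate distinguishes them from every $a_j$. Let $\delta=q^{-9}$, let $n=2^d$ be the least power of two above $q^{81}$, and pad the frequencies with zeros. Define
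\[
\eta_{\bb^*}=\theta_0+\delta\Phi,\qquad
\Phi=\sum_j\chi_{a_j}+2\operatorname{sign}(b_3)\sum_{\{i,j\}\in\mathcal E}\chi_{a_i+a_j},\qquad s=s^*-k .
\]
Here $s^*\le q^2$ and $|\Phi|\le q^2$.

Draw $\bm y$ from this model. The responses are uniformly sub-exponential. By Bernstein's inequality, with probability tending to one,
\[
\|\X^\top\{\bm y-b'(\X\bb^*)\}\|_\infty/n\le n^{-1/3}\le\delta^3,
\]
and this remains so after rounding. We work on this event.

For an $s$-sparse $\bb$, put $\bh=\bb-\bb^*$, $\Delta=\eta_{\bh}$ and $\mathcal L(\bh)=\{l_n(\bb)-l_n(\bb^*)\}/n$. Then $|\Delta|\le\|\bh\|_1\le2q\|\bh\|_2$. For $\theta$ near $\theta_0$, convexity gives $b(\theta+\Delta)-b(\theta)-b'(\theta)\Delta\ge c\min\{\Delta^2,|\Delta|\}$. Hence
\begin{equation}\label{eq:local}
\mathcal L(\bh)\ge c\min\{\|\bh\|_2^2,\ \|\bh\|_2/(2q)\}-2q\delta^3\|\bh\|_2 .
\end{equation}
When $\|\bh\|_2=O(\sqrt q\,\delta)$, Taylor's theorem gives
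\begin{equation}\label{eq:taylor}
\mathcal L(\bh)=\frac{b_2}2\|\bh\|_2^2+\mathcal T(\bh)+O(q^8\delta^4),\qquad
\mathcal T(\bh)=\frac{b_3\delta}2\E(\Phi\Delta^2)+\frac{b_3}6\E\Delta^3 .
\end{equation}
The remainder is $o(\delta^3)$. In the same region,
\[
|\mathcal T(\bh)|\le Cq^3\delta^3,\qquad|\mathcal T(\bh)-\mathcal T(\bh')|\le Cq^{5/2}\delta^2\|\bh-\bh'\|_2 .
\]

For a set $V$ of $k$ vertices, let $\bh_V$ correspond to deleting their terms from $\bb^*$, so that $\Delta=-\delta\sum_{j\in V}\chi_{a_j}$. Let $e(V)$ be the number of edges inside $V$. The properties of the $a_j$ give $\E\Delta^3=0$ and $\E(\Phi\Delta^2)=4\operatorname{sign}(b_3)\delta^2e(V)$. Thus
\begin{equation}\label{eq:edges}
\mathcal L(\bh_V)=b_2k\delta^2/2+2|b_3|\delta^3e(V)+o(\delta^3).
\end{equation}

By \eqref{eq:local} and \eqref{eq:edges}, an optimal $\hat\bh$ exists and has norm $O(\sqrt q\,\delta)$. By \eqref{eq:taylor}, $\|\hat\bh\|_2^2\le k\delta^2+O(q^3\delta^3)$. An optimal model omits at least $k$ true terms. An omitted vertex term contributes $\delta^2$ to $\|\hat\bh\|_2^2$, and any other omitted term contributes at least $4\delta^2$. So the omitted terms are exactly those of a set $\hat V$ of $k$ vertices, and
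\[
\|\hat\bh-\bh_{\hat V}\|_2^2=\|\hat\bh\|_2^2-k\delta^2=O(q^3\delta^3).
\]
It follows that $|\mathcal T(\hat\bh)-\mathcal T(\bh_{\hat V})|=O(q^4\delta^{7/2})=o(\delta^3)$, and therefore $\mathcal L(\hat\bh)\ge\mathcal L(\bh_{\hat V})-o(\delta^3)$. By \eqref{eq:edges}, $\hat V$ minimizes the integer $e(V)$. An optimal support thus reveals an independent set of size $k$ whenever one exists, and the set can be checked.\qed

\subsection{Proof of Proposition~\ref{prop:splice}}

Let $\rho>0$ be a small constant, and take
\[
b(\theta)=\log(1+e^\theta)+\gamma\theta^2/2,\qquad\gamma\in\{0,\rho^2\}.
\]
The case $\gamma=0$ is logistic regression. For $\gamma=\rho^2$, the response is a Bernoulli variable plus an independent $\mathcal N(\gamma\theta,\gamma)$ variable. Its errors are sub-Gaussian, and the curvature assumption holds with $c_0=\rho^2$.

Let $n=9\cdot2^m$. Divide the rows into nine equal blocks, and combine the blocks into three groups with proportions $(w_1,w_2,w_3)=(1/9,4/9,4/9)$. Let $O_\rho$ be an orthogonal $3\times3$ matrix, continuous in $\rho$, with $O_0=\mathbf I$ and
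\[
(O_\rho)_{21}=\tfrac23\rho\log9,\qquad(O_\rho)_{31}=\tfrac23\rho\log4 .
\]
For a row $i$ in group $g$ and for $j\le3$, set $x_{ij}=(O_\rho)_{gj}/\sqrt{w_g}$. Append the $2^m-1$ nonconstant Walsh columns of order $2^m$, repeated in each block. Then $\X^\top\X=n\mathbf I$ and $|x_{ij}|\le3$. Take $\bb^*=(1/\rho,0,\dots,0)^\top$. For $\gamma=\rho^2$, all the listed assumptions hold, with any admissible $\tau_s$ and $s_{\max}$.

On vectors supported in $\{1,2,3\}$, the function $l_n/n$ depends on the responses only through the three group means. As $\rho\to0$, their expectations tend to $(1,0.9,0.8)$. Consider the limiting loss, with $O_0=\mathbf I$, $\gamma=0$ and these means. At size one the algorithm proceeds as follows.
\begin{enumerate}[label=(\roman*)]
\item The absolute gradients at zero are $(1/6,4/15,1/5)$, so it starts from $\{2\}$.
\item After fitting variable $2$, the absolute gradients of variables $1$ and $3$ are still $1/6$ and $1/5$. Both second derivatives equal $1/4$. The only exchange tried is therefore the one leading to $\{3\}$.
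\item Relative to $\bb=\bm0$, fitting $\{3\}$ lowers the loss by $\frac49\mathrm{KL}(0.8\,\|\,0.5)$, where $\mathrm{KL}$ is the Bernoulli divergence. Fitting $\{2\}$ lowers it by the larger amount $\frac49\mathrm{KL}(0.9\,\|\,0.5)$. The exchange is rejected, and the algorithm stops at $\{2\}$.
\end{enumerate}
All these comparisons are strict. The fits on $\{2\}$ and $\{3\}$ are finite minimizers of strictly convex functions, so they vary continuously with $\rho$ and the group means. For a small fixed $\rho$, the law of large numbers shows that the same comparisons hold with probability tending to one.

The appended columns sum to zero within each group. At every vector supported in $\{1,2,3\}$, their gradients of $l_n/n$ thus equal $-n^{-1}\sum_ix_{ij}(y_i-\E y_i)$, which is $O_{\PP}(\sqrt{\log n/n})$ uniformly in $j$. Their second derivatives at the fit on $\{2\}$ are bounded away from zero. So they are not selected in steps (i) and (ii).

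With probability tending to one, the candidate of size one is $\{2\}$. Every other candidate has at least two elements, so ABESS cannot return $\A^*=\{1\}$.\qed

\section{Conclusion and Discussion}\label{sec:conclusion}

Orthogonality of the design does not make best-subset selection tractable outside the linear model. On the factorial design, exact optimization is hard for every non-Gaussian family. In logistic and Poisson regression, the worst-case error of polynomial-time estimation is governed by the smallest response variance, even on a class where the best subset performs almost as if the variances were equal. A general guarantee for a fast GLM algorithm must therefore control the variances, or make an assumption on the design beyond near-orthogonality, such as the sub-Gaussian condition of \citet{nrwy12}.

The lower bounds are asymptotic and worst-case over $\bb^*$, and the reductions have large polynomial overhead. They do not conflict with the good empirical performance of splicing. Three questions remain open. The hard models contain non-hierarchical interactions of high order, and we do not know whether the gap persists for hierarchical log-linear models. Theorem~\ref{thm:main} covers all estimators, but the prediction bound of Theorem~\ref{thm:approx} does not cover dense ones. Finally, it would be useful to know the largest variance ratio for which splicing itself is consistent on every orthogonal design.

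\end{document}
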